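\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lsharp}{L^{\#}}
\newcommand{\lsharpb}{L^{\#}_{\square}}
\newcommand{\apart}{\mathbin{\#}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}

\title{A Short Proof of the Query Bounds for Active Learning of Minimal
Separating Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Query Bounds for $\lsharpb$}
\authorrunning{}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A separating DFA for languages $L_1$ and $L_2$ accepts all of $L_1$ and
nothing of $L_2$. The $\lsharpb$ algorithm of Laumen, Snel and Vaandrager
learns a minimal one from a teacher who may answer ``don't care''. We give a
short, self-contained proof of its termination, correctness and query bounds,
using one invariant and two elementary counts. The original bound on
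membership queries needs a correction: it charges one query per
counterexample, whereas the algorithm also queries all prefixes, and as stated
it is false. We prove it for arbitrary counterexamples when prefixes are not
queried, and for counterexamples of up to superexponential length when they
are.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider two disjoint languages $L_1$ and $L_2$ over an alphabet with $k$
symbols. A deterministic finite automaton (DFA) is \emph{separating} if its
language contains $L_1$ and is disjoint from $L_2$. It is a \emph{minimal}
separating DFA if no separating DFA has fewer states, and we write $N$ for
this least number of states. In active learning, a \emph{learner} searches for
such a DFA with the help of a \emph{teacher}, who answers two kinds of
questions:
\begin{itemize}
\item
A \emph{membership query} is a word. The answer is $+$ for words of $L_1$,
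$-$ for words of $L_2$, and $\square$ (``don't care'') for all others.
\item
A \emph{validity query} is a DFA $\Hyp$, called a \emph{hypothesis}. The
teacher approves $\Hyp$ if it is separating. If not, the teacher picks a
\emph{counterexample}: a word of $L_1$ that $\Hyp$ rejects or a word of $L_2$
that $\Hyp$ accepts.
\end{itemize}
This setting descends from that of Angluin~\cite{Ang87}. Grinchtein
\emph{et al.}~\cite{GLP06} adapted her $L^*$ algorithm to inconclusive
answers, Leucker \& Neider~\cite{LN12} surveyed learners of this kind, and
Moeller \emph{et al.}~\cite{Moeller23} developed another one that relies on an
SMT solver. Stan \emph{et al.}~\cite{SPJ26} allow the teacher to supply
inductive facts as well, but do not aim for minimality.

Recently, Laumen, Snel \& Vaandrager~\cite{LSV26} introduced $\lsharpb$, which
builds on the $\lsharp$ algorithm of Vaandrager \emph{et al.}~\cite{VGRW22}.
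Their main theorem \cite[Theorem~1]{LSV26} asserts that, for regular $L_1$,
the algorithm terminates after $\bigO(kN2^{kN\log N})$ membership queries and
at most $2^{(k-1+o(1))N\log N}$ validity queries. Their proof, the only one we
know of, rests on a chain of lemmas about morphisms of three-valued automata
and on an enumeration result of Ishigami \& Tani~\cite{IT97}. Its delicate
part concerns the \emph{identification rule}, whose queries may enable further
applications of that same rule.

The contribution of this article is a simpler proof, which also gives explicit
bounds. It has three steps:
\begin{enumerate}
\item
We reason about words only. Running them through one fixed separating DFA
gives the single invariant we need, and no morphisms or compatibility
relations occur.
\item
We count hypotheses by renaming their states. This takes a few lines and
replaces the appeal to~\cite{IT97}.
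\item
We observe that each identification query arises from an earlier query by
exchanging a prefix. Counting these exchanges gives termination and the query
bound together, where \cite{LSV26} has an argument for each.
\end{enumerate}
Several ingredients are known. Termination because small hypotheses never
repeat is a standard argument, used in \cite{LSV26} and, for instance, by
Neider \& Topcu~\cite{NT16}. Dividing by the number of renamings is classical
in the enumeration of automata; see Domaratzki \emph{et al.}~\cite{DKS02} for
that subject. Measuring progress by new apartness pairs comes from
\cite{VGRW22}, and charging identification queries to earlier $+$ and $-$
answers comes from~\cite{LSV26}.

One part of the original statement cannot be proved literally. The analysis in
\cite{LSV26} counts one membership query per counterexample, and its authors
remark that one is enough for the algorithm to work. Their rule, however, also
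queries every prefix, and then no bound in terms of $k$ and $N$ alone is
possible. We treat both versions at once. Termination, minimality and the bound
on validity queries hold for both. The bound on membership queries holds
without restriction for the first version, and for the second when
counterexamples have length $\bigO((N/7)^N)$.

Section~\ref{sec:preliminaries} fixes terminology, and
Section~\ref{sec:algorithm} recalls the algorithm and contains the proof.
Section~\ref{sec:long} shows that a restriction on counterexamples is needed.
We close in Section~\ref{sec:discussion} with a comparison of the two proofs.

\section{Preliminaries}
\label{sec:preliminaries}

Words are taken over an alphabet $\Sigma$ of size $k \geq 1$, the empty word
is $\epsilon$, and logarithms have base $2$. All our DFAs are complete, like
the hypotheses and the $N$-state DFA in \cite{LSV26}. The following notions
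refer to the membership queries answered so far in a run of the learner.

\begin{definition}[Consistency]
The answers $+$ and $-$ are called \emph{definite}. A DFA is \emph{consistent}
if it accepts all words answered $+$ and rejects all words answered~$-$.
\end{definition}

\begin{definition}[Apartness]
Two words \emph{conflict} if one has been answered $+$ and the other $-$. We
write $v \vdash p \apart r$, and call $v$ a \emph{witness}, if $pv$ and $rv$
conflict. Words $p$ and $r$ are \emph{apart} if they have a witness.
\end{definition}

A separating DFA is always consistent. No word is apart from itself, and words
that are apart stay so for the rest of the run.

\section{The $\lsharpb$ Algorithm}
\label{sec:algorithm}

We first restate the algorithm of \cite[Section~3.1]{LSV26} in terms of words,
and then analyse it.

\subsection{Algorithm}

Besides the answers it has received, the learner keeps a set $S$ of pairwise
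apart words, the \emph{basis}, and an integer $n$. It begins with
$S=\{\epsilon\}$, $n=1$ and a membership query for $\epsilon$, and then
applies the rules below in any order. No word is queried twice; in particular,
the extension and identification rules apply only if their query is new.

\paragraph{Promotion rule:}
If a prefix $q$ of a queried word is apart from every word in $S$, add $q$ to
$S$ and replace $n$ by $\max(n,|S|)$.

\paragraph{Extension rule:}
Query a word $sv$ with $s \in S$ and $|v| \leq n-|S|+1$.

\paragraph{Identification rule:}
Let $q \in S\Sigma$ be a prefix of a queried word. If $p,r \in S$,
$v \vdash p \apart r$, and $q$ is apart from neither $p$ nor $r$, query $qv$.

\paragraph{Validity rule:}
Ask a solver for a consistent DFA with at most $n$ states. If none exists,
increase $n$ by one. Otherwise, submit the solver's DFA as a validity query,
and return it if it is approved. If the teacher replies with a counterexample
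$w$, query those prefixes of $w$, including $w$ itself, that are new.

\medskip
This is the \emph{prefix version} of the algorithm. In the \emph{single-query
version}, the validity rule queries $w$ only.

\paragraph{Remark.}
In \cite{LSV26} the answers are stored in a tree with one state for each prefix
of a queried word. We have identified each state with its word, which leaves
apartness unchanged. The solver in \cite{LSV26} is asked for a DFA $\Hyp$ that
admits a morphism from the tree, that is, a map preserving the initial state,
the transitions and the definite answers. The first two conditions force each
word to be mapped to the state it reaches in $\Hyp$, and the third then says
that $\Hyp$ is consistent. So the prefix version is exactly the algorithm
of~\cite{LSV26}.

\subsection{Correctness and Query Complexity of $\lsharpb$}

Assume that a separating DFA exists, and put
\[
  B = N^2\,(6N^{k-1})^N \qquad\text{and}\qquad t = kN^2 .
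\]
The three lemmas below concern an arbitrary run of either version, which for
now may be infinite. We begin with the invariant.

\begin{lemma}
\label{la:invariant}
At most $N$ words ever enter the basis, and $n \leq N$ throughout.
\end{lemma}
\begin{proof}
Let $\A$ be a separating DFA with $N$ states. If $p$ and $r$ reach the same
state of $\A$, then so do $pv$ and $rv$, which therefore cannot conflict. Thus
the basis words reach distinct states, so the growing set $S$ never has more
than $N$ elements, and promotion preserves $n \leq N$. The validity rule
preserves it too: since $\A$ is consistent, the solver can only fail when
$n<N$.
\qed
\end{proof}

Next we count the hypotheses.

\begin{lemma}
\label{la:validity}
There are at most $B$ validity queries.
\end{lemma}
\begin{proof}
A failed hypothesis is wrong on its counterexample, whereas all later
hypotheses, being consistent, are right on it. So the hypotheses accept
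pairwise different languages.

Delete their unreachable states, and consider those left with exactly $j$
states, where $j \leq N$ by Lemma~\ref{la:invariant}. The states of each can
be numbered $1,\ldots,j$ in $j!$ ways. Different numberings give different
DFAs, because some word then reaches differently numbered states. Different
hypotheses also give different DFAs, because their languages differ. There are
$j\,2^j j^{kj}$ DFAs on $\{1,\ldots,j\}$, one for each choice of initial
state, accepting states and transitions. Since $j^j/j! \leq e^j \leq 3^j$, the
number of hypotheses under consideration is at most
\[
  \frac{j\,2^j j^{kj}}{j!} \;\leq\; j\,(6j^{k-1})^j \;\leq\; \frac{B}{N}.
\]
Summing over $j=1,\ldots,N$ gives the claim.
\qed
\end{proof}

The last lemma bounds the identification queries in terms of all other
membership queries.

\begin{lemma}
\label{la:identification}
If a finite number $R$ of membership queries is posed outside the
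identification rule, then there are at most $t(R+t)$ identification queries.
\end{lemma}
\begin{proof}
Consider an identification query $qv$, with $p$ and $r$ as in the rule. The
words $pv$ and $rv$ have opposite definite answers. So if $qv$ receives a
definite answer, it conflicts with one of them, and by symmetry we may assume
that this is $pv$. Whatever the answer, call $(q,p)$ the \emph{tag} of the
query and $pv$ its \emph{parent}. Tag and parent determine the query: in the
parent, replace the prefix $p$ by $q$. It thus suffices to count tags and
parents.

Tags lie in $S\Sigma \times S$, so by Lemma~\ref{la:invariant} at most $t$ of
them occur in the run. A query with a definite answer makes $q$ apart from
$p$, and is therefore the last one with its tag. Hence at most $t$
identification queries, and at most $R+t$ words altogether, receive a definite
answer. Every parent is one of these words.
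\qed
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that $L_1$ and $L_2$ have a separating DFA, as is the case when $L_1$
is regular. Then the following holds for every run of either version of
$\lsharpb$.
\begin{enumerate}
\item
The run terminates and returns a minimal separating DFA.
\item
It poses at most $B = 2^{(k-1+o(1))N\log N}$ validity queries.
\item
It poses at most $6\ell kN^2B$ membership queries, where $\ell \geq 1$ bounds
the number of membership queries in each application of the validity rule.
\end{enumerate}
In particular, the number of membership queries is in $\bigO(kN2^{kN\log N})$
for the single-query version, and also for the prefix version if
counterexamples have length $\bigO((N/7)^N)$. All estimates are uniform in $k$.
\end{theorem}
\begin{proof}
Claim~2 is Lemma~\ref{la:validity}, as
$\log B = (k-1)N\log N + N\log 6 + 2\log N$.

By Lemma~\ref{la:invariant}, there are fewer than $N$ promotions and fewer
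than $N$ failures of the solver. By the same lemma, the initial query and the
extension queries each consist of one of at most $N$ basis words followed by
at most $N$ symbols, so there are at most $N(k+1)^N$ of them. Each of the at
most $B$ counterexamples causes finitely many queries in the validity rule.
Hence $R$ is finite, Lemma~\ref{la:identification} applies, and the run is
finite. Since the validity rule is always enabled, the run ends with an
approved hypothesis. This DFA is separating and has at most $n \leq N$ states,
which proves Claim~1.

For Claim~3, we have just seen that $R \leq N(k+1)^N + \ell B$. If $N=1$, the
identification rule never applies, as it needs two basis words, and
$R \leq k+1+6\ell \leq 6\ell tB$. If $N \geq 2$, then $k \leq N^{k-1}$, so
both $N(k+1)^N$ and $t$ are at most $B$. The number of membership queries is
then at most
\[
  R + t(R+t) \;\leq\; 2t(R+t) \;\leq\; 2t(\ell+2)B \;\leq\; 6\ell tB .
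\]
Finally,
\[
  6\ell tB \;=\; 6\ell N^3 (6/N)^N \cdot kN2^{kN\log N},
\]
and the factor before the dot is bounded when $\ell \in \bigO((N/7)^N)$,
because $N^3(6/7)^N$ is bounded. We may take $\ell=1$ in the single-query
version, and $\ell=m+1$ in the prefix version if counterexamples have length
at most $m$.
\qed
\end{proof}

\section{Long Counterexamples}
\label{sec:long}

The length condition in Theorem~\ref{thm:main} admits all counterexamples of
length polynomial or singly exponential in $N$. Some condition is unavoidable
for the prefix version, whatever the teacher, the solver and the order of the
rules.

\begin{proposition}
\label{prop:long}
For every $m \geq 2$ there are regular languages $L_1$ and $L_2$ with $k=N=2$
on which every run of the prefix version poses more than $m$ membership
queries.
\end{proposition}
\begin{proof}
Let $\Sigma=\{a,b\}$ and
\[
  L_1=\{a^i \mid i \geq m,\ i \text{ even}\}, \qquad
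  L_2=\{a^i \mid i \geq m,\ i \text{ odd}\}.
\]
Both languages are nonempty and parity of length separates them, so $N=2$.
Initially only $\epsilon$, $a$ and $b$ can be queried, and all three are
answered $\square$. Hence $S=\{\epsilon\}$ and $n=1$ until the first validity
query, whose hypothesis has one state and fails. The counterexample has length
at least $m$, so it has more than $m$ prefixes, and all of them are queried in
the run.
\qed
\end{proof}

Leaving the prefix queries out of the count does not restore the bound, since
their answers feed the identification rule.

\begin{example}
For the same languages, let the first counterexample be $a^{2m}$ or
$a^{2m+1}$, whichever the hypothesis gets wrong. Then
$a^i \vdash \epsilon \apart a$ for all $m \leq i < 2m$. The learner may
promote $a$, and query $b$ if it has not yet done so. Every word starting with
$b$ is answered $\square$, so $b$ never becomes apart from $\epsilon$ or $a$.
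The identification rule therefore permits all $m$ queries $ba^i$ with
$m \leq i < 2m$.
\end{example}

\section{Discussion}
\label{sec:discussion}

We derived termination, minimality and the query bounds of $\lsharpb$ from
three short lemmas, without using any outside result.
Lemma~\ref{la:invariant} does the work of Lemmas~2--5 and~9 of \cite{LSV26},
and minimality (Proposition~2 there) follows from it in one sentence.
Lemma~\ref{la:validity} removes the need for the enumeration result quoted
there as Lemma~6. Lemma~\ref{la:identification} replaces both the argument
that new witnesses eventually stop appearing and the subsequent count of
witnesses. That count allows one witness per definite answer, although an
answered word may yield a different witness for each of its prefixes in the
basis. Recording the prefix in the tag takes care of this.

The dependence on counterexample length in Theorem~\ref{thm:main} has a
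counterpart in the bound for $\lsharp$~\cite{VGRW22}, which
Wi{\ss}mann~\cite{Wis26} has verified in Agda. Since our argument involves
only words and finite counting, it may be a convenient starting point for a
similar verification of $\lsharpb$. Like the original theorem, ours does not
cover the optimisation of \cite[Section~4.2]{LSV26} that replaces basis
states, under which more than $N$ words may pass through the basis.

\end{document}
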